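# *Lost in translation:* QUASI-POLYNOMIAL UPPER AND LOWER BOUNDS ON THE NUMBER OF OPTIMAL PARTIAL 2-WASSERSTEIN MATCHINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When two point clouds are registered with partial optimal transport, the optimal plan changes as one of them moves. We ask how many plans are needed to cover all translations, for $n$ points of equal mass and the squared Euclidean cost. Rote asked in 2010 whether polynomially many suffice in the plane. The known lower bound was of order $n^4$, and the known upper bound was exponential. We answer the question negatively: some planar instances need $n^{\Omega(\log n/\log\log n)}$ plans. We also show that $\exp(\mathcal O(d\log^6 n))$ plans always suffice in $\mathbb R^d$, for all translations and all numbers of transported points together. As a consequence, a globally optimal translation for every number of transported points can be computed exactly in $\exp(\mathcal O(d^2\log^6 n))$ arithmetic operations.

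## 1 INTRODUCTION

Partial Optimal Transport (Caffarelli & McCann, 2010) compares two distributions while leaving some of their mass unmatched. This suits point cloud registration, where scans contain outliers and overlap only in part (Bonneel & Coeurjolly, 2019; Bai et al., 2023). Two quantities are then unknown: how much mass should be transported, and where one cloud should be placed relative to the other.

The first unknown can be handled by enumeration. Chapel & Tavenard (2025) compute the optimal active sets for all masses on the line in $\mathcal O(n\log n)$ time for the Manhattan cost, and choose the mass afterwards. Angrick et al. (2026) obtain near-linear time for higher integer powers of the distance. The second unknown is usually handled by local search. Like their predecessors, Chapel & Tavenard alternate between matching and re-estimating the position, with no guarantee of reaching a global optimum.

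It is natural to try enumeration for the position too. Given a short list of plans containing an optimal one for every mass and every translation, we could find the best translation by aligning centroids for each plan. In this paper, we show that for uniform masses and the squared Euclidean cost, the shortest such list has quasi-polynomial worst-case length in every fixed dimension $d\ge2$.

After some background, Section 3 proves that polynomial length is impossible, already in the plane. Section 4 proves the quasi-polynomial upper bound, and Section 5 turns it into an algorithm.

## 2 BACKGROUND ON PARTIAL TRANSPORT UNDER TRANSLATION

Let $X=\{x_i\}$ and $Y=\{y_j\}$ be nonempty point clouds in $\mathbb R^d$ with unit masses, and let $n=|X|+|Y|$. A *$k$-matching* is a set of $k$ disjoint pairs $(i,j)$. The cost of transporting mass $k$ after translating $X$ by $t$ is

$$\mathrm{PW}_k(t)=\min_{M\ k\text{-matching}}\ \sum_{(i,j)\in M}\|x_i+t-y_j\|^2 .$$

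### 2.1 THE TRANSLATION DIAGRAM

The function $F_k(t)=\mathrm{PW}_k(t)-k\|t\|^2$ is a minimum of affine functions. We call its full-dimensional linear pieces *regions*, and write $N_k(X,Y)$ for their number. Equivalently, $N_k(X,Y)$ is the least size of a list of $k$-matchings that contains an optimal one for every $t$.

If $k=|X|=|Y|$, all matchings have the same slope and there is one region. The question therefore arises only for partial transport.

### 2.2 EARLIER BOUNDS

For $k=|X|\le m=|Y|$, Rote (2010) proved that a line meets the interiors of at most $k(m-k)+1$ regions. He asked whether the number of regions in the plane is polynomial. Ben-Avraham et al. (2018) proved the planar upper bound $\mathcal O(m^2k^{3.5}(e\ln k+e)^k)$ and gave examples with order $n^4$ regions. They find a local minimum in polynomial time and a global minimum in exponential time. To our knowledge, these were the best bounds available. Approximation algorithms are due to Agarwal et al. (2018), and Bringmann et al. (2024) treat the $\ell_1$ and $\ell_\infty$ ground costs.

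Quasi-polynomial growth is known for parametric shortest paths (Gusfield, 1980; Carstensen, 1983), also in planar graphs (Gajjar & Radhakrishnan, 2019). Those constructions also make many shifted copies of a recursively built instance. They have superpolynomially many pieces along a single line, which Rote's theorem rules out here.

## 3 SUPERPOLYNOMIALLY MANY PLANS ARE NEEDED IN THE PLANE

**Theorem 1.** *There is a constant $c>0$ such that, for every sufficiently large $n$, there are $X,Y\subset\mathbb R^2$ with $|X|\le|Y|$, $|X|+|Y|\le n$ and*

$$N_{|X|}(X,Y)\ \ge\ n^{c\log n/\log\log n}.$$

All proofs are in the Appendix.

### 3.1 FROM POINT CLOUDS TO NETWORKS

A *network* is a directed graph in which some nodes of degree one are *terminals*. Each terminal $a$ carries a vector $w_a\in\mathbb R^2$. Given a potential $q$ on the nodes, the *tension* of an edge $u\to v$ is $q_u-q_v$.

**Definition 1** (Schedule). *A schedule indexed by a finite set $\Sigma$ assigns to each $\sigma\in\Sigma$ a point $t^\sigma\in\mathbb R^2$, an integer flow $f^\sigma$ on the edges and a potential $q^\sigma$, such that:*

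- *(S1) the net outflow of each non-terminal node does not depend on $\sigma$;*
- *(S2) $q^\sigma_a=\langle w_a,t^\sigma\rangle$ at each terminal $a$;*
- *(S3) if $f^\sigma_e<f^{\sigma'}_e$, then the tension of $e$ is strictly smaller under $\sigma$ than under $\sigma'$;*
- *(S4) the flows $f^\sigma$ are pairwise distinct.*

Flows may be negative. Condition (S3) is a strict form of the optimality condition for monotone networks (Minty, 1960). The *range* of an edge is its largest flow minus its smallest, and an edge is *thin* if its range is at most one.

Two operations preserve schedules. We may reverse an edge and negate its flow. We may also subdivide an edge and share its tension equally among the pieces.

**Proposition 1.** *Let $E\ge2$. Consider a schedule on a planar network with at most $E$ edges, each of range at most $E$. Suppose that the edges at terminals are thin, and that the first coordinates of the $w_a$ are distinct integers in $[1,E]$. Then there are $X,Y\subset\mathbb R^2$ with $|X|\le|Y|\le E^{\mathcal O(1)}$ and $N_{|X|}(X,Y)\ge|\Sigma|$.*

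We therefore need a long schedule on a small planar network. We build it in rounds, and use the following structure to preserve planarity.

**Definition 2** (Seam). *A seam is a simple arc that meets the drawing of the network only in a sequence of nodes. These nodes carry positive levels $\ell(u)$, strictly increasing along the arc. Each of them has at most one edge on either side of the arc, and these edges are thin.*

We maintain pairwise disjoint seams that contain all terminals. The level of a terminal $a$ is the first coordinate of $w_a$, and different terminals have different levels. For a non-terminal seam node we set $w_u=(\ell(u),0)$.

### 3.2 ONE ROUND: $2^T$ COPIES OF THE SCHEDULE FOR $\mathcal O(T)$ TIMES AS MANY SEAMS

Fix an integer $T\ge2$ and a large real $R$. For binary digits $\varepsilon\in\{0,1\}^T$ and $0\le i\le T$, put

$$t_{>i}=\sum_{l>i}\varepsilon_l\,(R^{3l},R^{l}),\qquad h_i=\sum_{l>i}\varepsilon_l\,2^{\,l-i-1}.$$

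The new schedule is indexed by $\Sigma\times\{0,1\}^T$, with $t^{\sigma,\varepsilon}=t^\sigma+t_{>0}$.

The idea is to hide the shift $t_{>0}$ from the old network. Every edge at a seam receives one extra piece per digit, which absorbs that digit's contribution to the tension. By (S3), this piece must carry an extra unit of flow when the digit is one. New terminals supply that unit, but the higher digits must in turn be hidden from them. Doing so recursively would multiply the number of terminals by a factor exponential in $T$. Instead, one flow of value $h_i$ passes all the new terminals of a column in series. Its cost is thus paid once per column, whatever the length of the seam.

**Old nodes.** First subdivide every edge that joins two seam nodes. Each seam node $u$ gets potential $q^\sigma_u+\langle w_u,t_{>0}\rangle$. Every other old node keeps $q^\sigma_u$, and edges that meet no seam keep $f^\sigma$.

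The edges on one side of one seam form a *bundle*. We treat each nonempty bundle in a separate narrow rectangle along its seam. Direct its edges $e_1,\dots,e_m$ away from their seam nodes $u_1,\dots,u_m$, which have levels $\ell_1<\dots<\ell_m$. Draw these edges horizontally, in order from bottom to top.

**Rows.** Subdivide $e_j$ so that, starting from $u_j$, it visits the following four nodes for $i=1,\dots,T$ in turn:

$$P^+_{j,i}\to C^+_{j,i}\to C^-_{j,i}\to P^-_{j,i}.$$

Interpolate the old potential $q^\sigma$ evenly along this path. Then add $\langle w_{u_j},t_{>i-1}\rangle$ at $P^+_{j,i}$ and $C^+_{j,i}$, and add $\langle w_{u_j},t_{>i}\rangle$ at $C^-_{j,i}$ and $P^-_{j,i}$. The edge $C^+_{j,i}\to C^-_{j,i}$ carries $f^\sigma_{e_j}+\varepsilon_i$. All other pieces carry $f^\sigma_{e_j}$.

**Columns.** For each digit $i$ and sign $s\in\{+1,-1\}$, write $C_j=C^s_{j,i}$ and $P_j=P^s_{j,i}$. Add non-terminal nodes $A_1,\dots,A_m$, terminals $a_1,\dots,a_m$, and terminals $\mathrm{top}_r,\mathrm{bot}_r$ for $1\le r\le2^T$. Give the terminals previously unused positive levels that increase along the sequence

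$$\mathrm{bot}_1,\dots,\mathrm{bot}_{2^T},\ P_1,a_1,P_2,a_2,\dots,P_m,a_m,\ \mathrm{top}_1,\dots,\mathrm{top}_{2^T},\tag{1}$$

where $P_j$ is assigned level $\ell_j$.

The second coordinate of $w_{a_j}$ is $sR^{2i+1}$. For top and bottom terminals it is zero. Terminal potentials are given by (S2), and

$$q_{A_j}=\langle w_{a_j},t_{>i}\rangle+\tfrac12\,s\,\varepsilon_iR^{3i+1}.$$

The column has the following edges.

| Edge | Flow |
|---|---|
| $a_j\to A_j$ | $s\varepsilon_i$ |
| $A_j\to C_j$ | $h_i+s\varepsilon_i$ |
| $C_{j+1}\to A_j$, for $j<m$ | $h_i$ |
| $\mathrm{top}_r\to A_m$ and $C_1\to\mathrm{bot}_r$ | $1$ if $h_i\ge r$, otherwise $0$ |

Draw $C_1,A_1,\dots,C_m,A_m$ upwards on a vertical line. Draw the sequence (1) on the neighbouring vertical line through the $P_j$, with $a_j$ at the height of $A_j$. This creates no crossings. The second line becomes a new seam, and the old seams are kept.

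**Proposition 2.** *For all sufficiently large $R$, a round produces a schedule indexed by $\Sigma\times\{0,1\}^T$ on a planar network, with pairwise disjoint seams containing all terminals.*

The second dimension enters through the terminals $a_j$. In the direction of digit $i$, their second coordinate dominates, so they can feed or drain any row. In the directions of higher digits it is negligible, so they are ordered by level and a single flow can pass them in series.

### 3.3 ITERATING TO GET $n^{\Omega(\log n/\log\log n)}$ REGIONS

A round multiplies the number of seams by at most $4T+1$. A seam with $m$ nodes gives rise to seams with at most $2m+2^{T+1}$ nodes. After $L$ rounds, the schedule has length $2^{TL}$ and the network has size $2^{\mathcal O(T+L\log T)}$. Taking $L\approx T/\log T$ gives Theorem 1.

## 4 QUASI-POLYNOMIALLY MANY PLANS SUFFICE FOR ALL MASSES

**Theorem 2.** *For all point clouds $X,Y\subset\mathbb R^d$ with $n$ points in total,*

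$$\sum_{k=1}^{\min(|X|,|Y|)}N_k(X,Y)\ \le\ \exp\big(\mathcal O(d\log^6n)\big),$$

*where the implied constant is absolute.*

### 4.1 ACTIVE SETS AS DEMANDS

**Definition 3** (Demand map). *A demand map on a finite set $V$ of items is a function $\xi:\mathbb R^V\to\mathbb R^V$ such that:*

- *(D1) $\sum_a\xi_a(p)=0$, and $\xi(p+c\mathbf 1)=\xi(p)$ for all $c\in\mathbb R$;*
- *(D2) if $p'\ge p$ and $p'_a=p_a$, then $\xi_a(p')\le\xi_a(p)$.*

Up to signs, (D2) is the gross substitutes condition (Kelso & Crawford, 1982). It is classical that assignment problems satisfy it (Shapley, 1962; Murota, 2003). We need the following version.

For a matching $M$, let $\chi(M)$ equal $-1$ on matched points of $X$, $+1$ on matched points of $Y$, and $0$ elsewhere.

**Proposition 3.** *Let $c_{ij}$ be arbitrary costs. For $p\in\mathbb R^{X\sqcup Y}$, let $M(p)$ minimize $c(M)-\langle p,\chi(M)\rangle$ over matchings of all sizes. Break ties by a secondary cost that assigns distinct powers of two to the pairs. Then $p\mapsto\chi(M(p))$ is a demand map.*

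Given vectors $w_a\in\mathbb R^D$, we write $\xi[t]$ for the value of $\xi$ at $p=(\langle w_a,t\rangle)_a$. For Theorem 2 we take $D=d+1$, where the last parameter is a Lagrange multiplier for the transported mass.

### 4.2 SPLITTING A DEMAND MAP AT A PIVOT

Partition $V$ into $H$, $\{z\}$ and $K$, and fix a reference point $\beta\in\mathbb R^D$. We define a map $\xi^H$ on $H\cup\{z\}$ by tying $K$ to the pivot $z$. Extend $p\in\mathbb R^{H\cup\{z\}}$ to $\tilde p\in\mathbb R^V$ by $\tilde p_a=p_z+\langle w_a-w_z,\beta\rangle$ for $a\in K$, and set

$$\xi^H_a(p)=\xi_a(\tilde p)\quad(a\in H),\qquad \xi^H_z(p)=\sum_{a\in K\cup\{z\}}\xi_a(\tilde p).$$

Define $\xi^K$ on $K\cup\{z\}$ by exchanging the roles of $H$ and $K$. A single linear functional controls the whole error of replacing $\xi$ by these two maps.

**Proposition 4.** *Both $\xi^H$ and $\xi^K$ are demand maps. Suppose that $\langle w_a-w_z,\beta-t\rangle$ is nonnegative on $H$ and nonpositive on $K$. Then each of*

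$$\sum_{a\in H}\big|\xi^H_a[t]-\xi_a[t]\big|+\sum_{a\in K}\big|\xi^K_a[t]-\xi_a[t]\big|,$$

$$\big|\xi_z[t]-\xi_z[\beta]\big|,\qquad \big|\xi^H_z[t]-\xi^H_z[\beta]\big|+\big|\xi^K_z[t]-\xi^K_z[\beta]\big|$$

*is at most $\langle\mathbf 1_H-\mathbf 1_K,\ \xi[\beta]-\xi[t]\rangle$.*

### 4.3 HALVING THE DIAMETER TO GET $\exp(\mathcal O(d\log^6n))$ REGIONS

We always split at the median item in the direction $\beta-t$, so only $n^{\mathcal O(D)}$ error functionals can occur at each step. Maurey's sampling argument (Pisier, 1981) finds a quasi-polynomial fraction of the parameters on which all of them are nearly constant. After logarithmically many splits, only maps on two items remain. For those, the error functional controls the demand itself.

**Proposition 5.** *Let $\xi$ be a demand map on $n\ge2$ items with vectors in $\mathbb R^D$. Let $S\subset\mathbb R^D$ be finite, and suppose that $\{\xi[t]:t\in S\}$ has $\ell_1$-diameter at most $\Delta$. Then $S$ has a subset of size at least $|S|\exp(-\mathcal O(D\log^5n))$ on which this diameter is at most $\Delta/2$.*

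The vectors $\chi(M)$ are integral and have diameter at most $n$, so logarithmically many halvings leave only one of them.

## 5 EXACT REGISTRATION FOR ALL MASSES

The regions can be enumerated by the standard outer approximation scheme. Let $Q$ be a full-dimensional box containing all differences $y_j-x_i$.

---

**Algorithm 1:** Globally optimal translation for mass $k$

1. Start a list with an optimal $k$-matching at some point of $Q$.
2. Let $\hat F\ge F_k$ be the minimum of the affine functions of the listed matchings. Compute the vertices of its pieces within $Q$.
3. If $F_k(t)<\hat F(t)$ at a vertex $t$, add an optimal $k$-matching at $t$ and return to step 2.
4. For each listed matching, align the centroids of its matched points. Return the cheapest result.

In steps 1 and 3, ties are broken by taking the lexicographically smallest slope.

---

**Corollary 1.** *For unit masses and the squared Euclidean cost, global minimizers of $\mathrm{PW}_k$ for all $k$ can be computed exactly in $\exp(\mathcal O(d^2\log^6n))$ arithmetic operations and comparisons.*

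## 6 CONCLUSION AND PERSPECTIVES

For uniform masses and the squared Euclidean cost, the worst-case number of partial plans needed to cover all translations is $\exp((\log n)^{\Theta(1)})$ in every fixed dimension $d\ge2$. This answers Rote's question and replaces the exponential bound for exact registration under translation by a quasi-polynomial one.

The exponent of $\log n$ remains open between $2$ and $6$. Theorem 1 rules out polynomial-time enumeration, but not a polynomial-time algorithm that finds the best translation by other means. We have not implemented Algorithm 1 and make no claim about its practical speed. Our arguments do not cover rotations, whose effect on the cost depends on the pairs and not only on the active set.

## REFERENCES

- P. K. Agarwal, H. Kaplan, G. Kipper, W. Mulzer, G. Rote, M. Sharir, A. Xiao. Approximate minimum-weight matching with outliers under translation. *ISAAC*, 2018.
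- S. Angrick et al. Computing all optimal partial $p$-Wasserstein matchings on the line. arXiv:2608.18875, 2026.
- Y. Bai, B. Schmitzer, M. Thorpe, S. Kolouri. Sliced optimal partial transport. *CVPR*, 2023.
- R. Ben-Avraham, M. Henze, R. Jaume, B. Keszegh, O. E. Raz, M. Sharir, I. Tubis. Partial-matching RMS distance under translation: combinatorics and algorithms. *Algorithmica*, 2018.
- N. Bonneel, D. Coeurjolly. SPOT: sliced partial optimal transport. *ACM Trans. Graphics*, 2019.
- K. Bringmann, F. Staals, K. Węgrzycki, G. van Wordragen. Fine-grained complexity of Earth Mover's Distance under translation. *SoCG*, 2024.
- L. Caffarelli, R. McCann. Free boundaries in optimal transport and Monge–Ampère obstacle problems. *Ann. of Math.*, 2010.
- P. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming.* PhD thesis, Michigan, 1983.
- L. Chapel, R. Tavenard. One for all and all for one: efficient computation of partial Wasserstein distances on the line. *ICLR*, 2025.
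- H. Cohn, M. Larsen, J. Propp. The shape of a typical boxed plane partition. *New York J. Math.*, 1998.
- K. Gajjar, J. Radhakrishnan. Parametric shortest paths in planar graphs. *FOCS*, 2019.
- D. Gusfield. *Sensitivity analysis for combinatorial optimization.* PhD thesis, Berkeley, 1980.
- A. Kelso, V. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 1982.
- G. Minty. Monotone networks. *Proc. Roy. Soc. A*, 1960.
- K. Murota. *Discrete Convex Analysis.* SIAM, 2003.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1981.
- G. Rote. Partial least-squares point matching under translations. *EuroCG*, 2010.
- L. Shapley. Complements and substitutes in the optimal assignment problem. *Naval Res. Logist. Quart.*, 1962.
- L. Valiant. Universality considerations in VLSI circuits. *IEEE Trans. Computers*, 1981.

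## A APPENDIX

### A.1 PROOFS FOR SECTION 3

*Proof of Proposition 1.* We pass from flows to token placements, then to matchings in a planar graph, then to the lattice, and finally to Euclidean costs.

**Step 1: tokens.** Replace an edge $u\to v$ whose flow ranges from $b$ to $b+g$ by $g$ parallel edges, and delete isolated nodes. By (S3), for $1\le r\le g$ there is a number $c_r$ such that $q^\sigma_u-q^\sigma_v>c_r$ when the flow is at least $b+r$, and $q^\sigma_u-q^\sigma_v<c_r$ otherwise.

The $r$-th parallel edge holds a token. It must be placed at $u$ for cost $c_r$, or at $v$ for cost zero. *Placement $\sigma$* puts it at $u$ exactly when the flow is at least $b+r$. Each token then sits at the unique endpoint that minimizes cost minus potential.

The number of tokens at a node is its net outflow plus a constant. By (S1), each non-terminal node $u$ thus receives a number $n_u$ of tokens that does not depend on $\sigma$. Among all placements with these quotas, the total potential collected at non-terminals is fixed. By (S2), placement $\sigma$ is therefore the unique minimizer of

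$$\text{total token cost}\ -\sum_{\text{occupied terminals }a}\langle w_a,t^\sigma\rangle.\tag{2}$$

**Step 2: a planar bipartite graph.** Tokens become $X$-vertices and terminals become $Y$-vertices. A non-terminal of degree $g$ and quota $r\ge1$ is replaced by the following trapezoid of the hexagonal lattice, familiar from Gelfand–Tsetlin patterns (Cohn et al., 1998).

The gadget has layers $l=0,\dots,r-1$. Layer $l$ is a path on which $g-l$ $Y$-vertices alternate with $g-l-1$ $X$-vertices. The $i$-th $X$-vertex of a layer is joined to the $i$-th $Y$-vertex of the next layer. The $Y$-vertices of layer $0$ are the *ports*.

The gadget has $r$ more $Y$-vertices than $X$-vertices, and deleting any $r$ ports leaves a perfect matching. Indeed, the deletion cuts layer $0$ into two end paths with an even number of vertices, and $r-1$ middle paths with one extra $X$-vertex. Match the first vertex of each middle path to the next layer, match the rest along the paths, and use induction on $r$. For quota zero, we instead give each of the $g$ ports a private $X$-neighbour.

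Join each token to a port or terminal at each of its two ends, using each port once and respecting cyclic orders. The resulting graph $G$ is planar and bipartite, with maximum degree three and $E^{\mathcal O(1)}$ vertices.

Call a matching *full* if it covers every vertex other than the terminals. Full matchings induce exactly the placements that meet the quotas. This remains true if edges of $G$ are replaced by paths of odd length.

**Step 3: drawing in the lattice.** We find an induced subgraph of $\mathbb Z^2$ with $E^{\mathcal O(1)}$ vertices that is a subdivision of $G$ and has three properties:

- $X$-vertices have odd coordinate sum, and $Y$-vertices have even coordinate sum;
- terminal $a$ is at $(\Lambda w_{a,1},0)$, for a common integer $\Lambda>0$;
- every subdivided edge begins and ends with at least six collinear steps.

Every planar graph of maximum degree four has a drawing in a grid of polynomial size, with vertices at lattice points and edges as internally disjoint lattice paths (Valiant, 1981). Start from such a drawing of $G$.

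Consider shears $(\alpha,\gamma)\mapsto(\alpha,\gamma+\psi(\alpha))$, and their analogues with the coordinates exchanged. Here $\psi$ is integer-valued on the integers, constant within distance $1/4$ of each integer, and affine in between. Apply three such shears with polynomially bounded $\psi$. The first gives all vertices distinct ordinates. The second gives each terminal $a$ the abscissa $w_{a,1}$. These abscissae are distinct, so the third can move all terminals to ordinate zero.

The composite map is a bi-Lipschitz homeomorphism with polynomial constant. It acts as an integer translation on the square of half-side $1/4$ around each lattice point. Call the first and last length $1/8$ of an edge its *stubs*, and the rest its *body*. Stubs are axis-parallel. Each body has polynomial length, and lies at distance at least $E^{-\mathcal O(1)}$ from all vertices and all other edges.

Dilate by a polynomially large multiple $\Lambda$ of $16$, so that these distances exceed $20$. Shift each $X$-vertex and its stubs by $(1,0)$. For each edge, the lattice points on its stubs or within distance $2$ of its body induce a connected graph. Choose a shortest path between the two endpoints in that graph. Such a path has no chords, and the interiors of different paths are disjoint and non-adjacent. This gives the required subgraph.

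**Step 4: Euclidean costs.** Let $X$ and $Y$ be the odd and even points of this subgraph. Adjacent pairs have squared distance $1$, and all other pairs in $X\times Y$ have squared distance at least $5$.

If an $X$-point lies midway between its two neighbours, sliding it by $s$ towards one of them changes the difference of the two squared distances by $4s$. Choose small positive numbers $\delta$, then $\eta\ll\delta$, then $\kappa\ll\eta\delta$, and perturb as follows.

- Move terminal $a$ to $(\Lambda w_{a,1},\eta w_{a,2})$.
- Slide its neighbour so that matching this neighbour to $a$ costs exactly $\delta$ more than its other option.
- For each token, take the point two steps along its path towards the tail $u$. Slide it so that placing the token at $u$ costs an additional $\kappa c_r$.

Use the translation $\tau^\sigma=\frac\kappa2\,(t^\sigma_1/\Lambda,\ t^\sigma_2/\eta)$. Up to a common constant, it changes the cost of a matching that covers $X$ by $-2\langle\tau^\sigma,\sum_{y\text{ matched}}y\rangle$. A matched terminal $a$ contributes $-\kappa\langle w_a,t^\sigma\rangle$ to this change.

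For small $\delta$, an optimal $|X|$-matching uses only adjacent pairs. Such a matching costs a constant, plus $\delta$ per matched terminal, plus $\mathcal O(\kappa/\eta)$. An optimal one therefore uses as few terminals as possible, which means that it is full. A full matching costs a constant plus $\kappa$ times (2).

Hence every optimal matching at $\tau^\sigma$ induces placement $\sigma$. These placements are distinct by (S4), so any list covering all translations has at least $|\Sigma|$ members. $\square$

*Proof of Proposition 2.* The drawing is described in Section 3.2. Every edge at an old or new seam carries an old thin flow, $s\varepsilon_i$, or an indicator, so it is thin. Condition (S2) holds by construction. Condition (S4) holds because the new flow determines both $f^\sigma$ and $\varepsilon$.

For (S1), old nodes keep their net outflow, and flow is conserved at each $P^s_{j,i}$ and $A_j$. A column brings net inflow $s\varepsilon_i$ to $C^s_{j,i}$. This balances the extra flow $\varepsilon_i$ on $C^+_{j,i}\to C^-_{j,i}$.

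We check (S3) for each kind of edge. Asymptotic notation refers to $R\to\infty$, with the old schedule, $T$ and all levels fixed.

*Edges carrying only an old flow.* The tension is a fixed positive multiple of the old tension, so (S3) is inherited.

*The edge $C^+_{j,i}\to C^-_{j,i}$.* Its tension is a fixed positive multiple of the old tension, plus $\varepsilon_i(\ell_jR^{3i}+\mathcal O(R^i))$. Suppose its flow strictly increases from one index to another. Since $e_j$ is thin, $\varepsilon_i$ cannot decrease. If $\varepsilon_i$ increases, the term $\ell_jR^{3i}$ dominates. If it is unchanged, the old flow increases, and so does the old tension.

*The edge $a_j\to A_j$.* Its tension is

$$\Big\langle w_{a_j},\ t^\sigma+\sum_{l\le i}\varepsilon_l(R^{3l},R^l)\Big\rangle-\tfrac12s\varepsilon_iR^{3i+1}=\tfrac12s\varepsilon_iR^{3i+1}+\mathcal O(R^{3i}),$$

where we used $2i+1\le3i$. It strictly increases whenever $s\varepsilon_i$ does.

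*The other column edges.* Assign level $\ell_j$ to $C_j$ and level $\ell(a_j)$ to $A_j$. By (1), the level drops by some $\gamma>0$ along each of these edges. For $l>i$, the second coordinate of $w_{a_j}$ contributes at most $R^{2i+1+l}\le R^{3l-1}$ in absolute value to the coefficient of $\varepsilon_l$. The tension is therefore

$$\sum_{l>i}\varepsilon_l\,(\gamma+o(1))\,R^{3l}+\mathcal O(R^{3i+1}),\tag{3}$$

where the $o(1)$ terms do not depend on $(\sigma,\varepsilon)$. If $h_i$ increases, the highest differing digit dominates, and (3) strictly increases. This settles the edges whose flow is a nondecreasing function of $h_i$.

It remains to consider $A_j\to C_j$, for which the remainder in (3) equals $\frac12s\varepsilon_iR^{3i+1}+\mathcal O(R^{3i})$. If $h_i+s\varepsilon_i$ increases, then either $h_i$ increases, or $h_i$ is unchanged and $s\varepsilon_i$ increases. The tension strictly increases in both cases. $\square$

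*Proof of Theorem 1.* Start with one edge joining a terminal with vector $(1,0)$ to a non-terminal, and one seam through the terminal. The initial schedule has one index, with zero point, flow and potential.

Apply $L$ rounds. There are then at most $(4T+1)^L$ seams. The largest seam size $B$ satisfies $B_{\rm new}\le2B+2^{T+1}$, so it is at most $2^{L+T+2}$. Each round adds a number of edges linear in the total size of the seams after that round. The network thus has $2^{\mathcal O(T+L\log T)}$ edges, each of range at most $2^T$.

Every level is the level of some terminal. The graph and the flows do not depend on the numerical values of the levels, and Proposition 2 uses only their positivity and order. We may therefore replace all levels by their ranks and repeat the construction, choosing $R$ afresh in each round. The terminals then have distinct integer first coordinates, bounded by the number of terminals.

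For $L=\lceil T/\log_2T\rceil$, Proposition 1 gives point clouds with at most $2^{CT}$ points and at least $2^{T^2/\log_2T}$ regions, where $C$ is an absolute constant. Take $T=\lfloor(\log_2n)/C\rfloor$. $\square$

### A.2 PROOFS FOR SECTIONS 4 AND 5

*Proof of Proposition 3.* The entries of $\chi(M)$ sum to zero, which gives (D1).

For (D2), let $p'\ge p$ and $p'_a=p_a$. Write $M=M(p)$ and $M'=M(p')$, and suppose that $\chi_a(M')>\chi_a(M)$. Then $a$ is an endpoint of a path component of $M\triangle M'$. Let $b$ be its other endpoint.

Switching this path in both matchings gives $N\ne M$ and $N'\ne M'$, with

$$\chi(N)=\chi(M)+\mathbf 1_a-\mathbf 1_b,\qquad\chi(N')=\chi(M')-\mathbf 1_a+\mathbf 1_b.$$

The sum of the objective at $p$ and the objective at $p'$ changes by $p_b-p'_b\le0$. So $N$ is optimal at $p$, and $N'$ is optimal at $p'$. The sum of the secondary costs is unchanged, whereas the tie-breaking rule forces both to increase. This is a contradiction. $\square$

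*Proof of Proposition 4.* The extension $p\mapsto\tilde p$ is monotone and commutes with adding constants. If $p_z$ is unchanged, then $\tilde p$ is unchanged on all of $K\cup\{z\}$. Hence (D1) and (D2) pass to $\xi^H$, and likewise to $\xi^K$.

Using (D1), normalize so that the coordinate $z$ of each argument is zero. Let $p$ and $p^\beta$ be the arguments corresponding to $t$ and $\beta$. By hypothesis, $p^\beta\ge p$ on $H$ and $p^\beta\le p$ on $K$. The vector $\tilde p$ that defines $\xi^H[t]$ equals $p$ on $H$ and $p^\beta$ on $K$.

We have $\tilde p\le p$, with equality on $H$. So (D2) gives $\xi_a[t]\le\xi^H_a[t]$ for every $a\in H$.

We also have $\tilde p\le p^\beta$, with equality outside $H$. Applying (D2) outside $H$ and using that demands sum to zero gives $\sum_H\xi^H_a[t]\le\sum_H\xi_a[\beta]$.

Put $e_H=\sum_H(\xi_a[\beta]-\xi_a[t])$. Since $\xi^H_z[\beta]=-\sum_H\xi_a[\beta]$, the two inequalities show that

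$$\sum_{a\in H}\big|\xi^H_a[t]-\xi_a[t]\big|\le e_H,\qquad\big|\xi^H_z[t]-\xi^H_z[\beta]\big|\le e_H.$$

The same argument with reversed inequalities gives these bounds for $K$, with $e_K=\sum_K(\xi_a[t]-\xi_a[\beta])$. In particular, $e_H,e_K\ge0$. Finally, $\xi_z[t]-\xi_z[\beta]=e_H-e_K$. All three quantities are thus at most $e_H+e_K$, which is the claimed bound. $\square$

**Lemma 1** (Maurey's argument). *Let $S$ be finite, and let $Z:S\to\mathbb R^I$ have an image of $\ell_1$-diameter at most $\rho>0$. Let $\Phi\subset[-1,1]^I$ be finite and nonempty, let $\theta>0$, and put $r=\lceil8\theta^{-2}\ln(4|\Phi|)\rceil$. Then $S$ has a subset of size at least $|S|/(2|I|+1)^r$ on which every $\langle\phi,Z\rangle$, $\phi\in\Phi$, varies by at most $\theta\rho$.*

*Proof.* Fix $t_0\in S$. For each $t$, the vector $(Z(t)-Z(t_0))/\rho$ lies in the $\ell_1$ unit ball. It is therefore the mean of a random vector that is zero or a signed coordinate vector. Average $r$ independent copies.

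By Hoeffding's inequality, a given $\phi$ deviates from its mean by more than $\theta/2$ with probability at most $2e^{-r\theta^2/8}\le1/(2|\Phi|)$. Some sequence of $r$ samples is thus accurate for all $\phi$. Group the elements of $S$ by such a sequence, and keep the largest group. $\square$

*Proof of Proposition 5.* Assume $\Delta>0$. Put $J=\lceil\log_2n\rceil$ and $\delta=\Delta/(8(J+1))$.

We maintain a subset of $S$ and a list of demand maps, called *blocks*. Initially the only block is $\xi$. Let $Z(t)$ be the concatenation of the values of the blocks at $t$. Splitting preserves the sum over blocks of (size minus one), and all blocks will have size at least two. So $Z$ has at most $2n$ coordinates. We will check that its diameter on the current subset never exceeds $2\Delta$.

*Selection.* For $v\in\mathbb R^D$, order each block by $\langle w_a,v\rangle$, breaking ties by a fixed order. In a block of size $m$, let $H$ be the top $\lceil(m-1)/2\rceil$ items, $z$ the next item, and $K$ the rest. Concatenating the vectors $\mathbf 1_H-\mathbf 1_K$ gives a vector $\phi_v$.

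This vector depends only on the signs of the at most $n^2$ linear forms $\langle w_a-w_b,v\rangle$. The set $\Phi$ of all $\phi_v$ therefore has size $n^{\mathcal O(D)}$.

Apply Lemma 1 with $\rho=2\Delta$ and $\theta=\delta/(2\Delta)$. Choose any $\beta$ in the resulting subset. Group the elements $t$ of this subset by $\phi_{\beta-t}$, and keep the largest group. We have retained a fraction $\exp(-\mathcal O(D\log^4n))$ of the current subset.

For every retained $t$, the hypothesis of Proposition 4 holds in each block, with partitions that do not depend on $t$. Its bounds add up to $\langle\phi_{\beta-t},Z(\beta)-Z(t)\rangle\le\delta$.

*Splitting.* Split every block of size at least three, and let $Z'$ be the new concatenation. For retained $t$ and $t'$,

$$\Big|\,\|Z'(t)-Z'(t')\|_1-\|Z(t)-Z(t')\|_1\Big|\le4\delta.\tag{4}$$

Indeed, by the first bound of Proposition 4, the contribution of the non-pivot coordinates changes by at most $2\delta$. By the other two bounds, the contribution of the pivots lies in $[0,2\delta]$ both before and after the split. Unsplit blocks contribute equally to both norms.

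*Conclusion.* Repeat selection and splitting $J$ times. By (4), the diameter stays below $\Delta+4J\delta\le2\Delta$. Each split halves $m-1$, rounding up, so all blocks now have size two.

Perform one more selection. The two coordinates of each block are opposite, so the second bound of Proposition 4 gives $\|Z(t)-Z(\beta)\|_1\le2\delta$. The final $Z$ thus has diameter at most $4\delta$.

Applying (4) backwards, the original $\xi$ has diameter at most $4(J+1)\delta=\Delta/2$ on the final subset. The $J+1$ selections together retain a fraction $\exp(-\mathcal O(D\log^5n))$. $\square$

*Proof of Theorem 2.* For each $k$ and each region of $F_k$, choose an interior point $t$. Perturb the costs $c_{ij}=\|x_i-y_j\|^2$ slightly and generically. At each of the finitely many chosen pairs $(k,t)$, the optimal $k$-matching is then unique and is still optimal for the original costs.

Fix a chosen pair $(k,t)$. Let $g(l)$ be the minimum of $\sum_M(c_{ij}+2\langle t,x_i-y_j\rangle)$ over $l$-matchings.

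The symmetric difference of optimal matchings of sizes $l-1$ and $l+1$ has a path component with one more edge from the larger matching. Switching it in both gives two distinct $l$-matchings of total cost $g(l-1)+g(l+1)$. Hence $g$ is convex. By uniqueness, it is strictly convex at $l=k$, unless $k$ is the largest possible size. In either case, there is a $\lambda$ for which $k$ is the unique minimizer of $g(l)-\lambda l$.

Apply Proposition 3 with the vectors $w_{x_i}=(2x_i,0)$ and $w_{y_j}=(2y_j,1)$ in $\mathbb R^{d+1}$. At the parameter $(t,\lambda)$, the demand is $\chi$ of the optimal $k$-matching. It determines both $k$ and the slope of $F_k$ at $t$. The chosen parameters therefore form a set $S$ of size $\sum_kN_k(X,Y)$ with pairwise distinct demands.

These demands are integer vectors of diameter at most $n$. After $\lfloor\log_2n\rfloor+1$ applications of Proposition 5, the diameter is below one, so only one element of $S$ remains. Thus $|S|\le\exp(\mathcal O(d\log^6n))$. $\square$

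*Proof of Corollary 1.* An optimal $k$-matching with lexicographically smallest slope is found in polynomially many operations by the Hungarian method, using lexicographically ordered cost vectors. Its slope is a vertex of the superdifferential of $F_k$ at $t$. Its affine function is therefore that of a region. Each iteration adds a new such function, so there are at most $N=N_k(X,Y)$ iterations.

The vertices in step 2 are those of a polyhedron in $\mathbb R^{d+1}$ with at most $N+2d$ facets. They can be listed in $(N+2d)^{\mathcal O(d)}$ operations. Theorem 2 then gives the stated bound, also after summing over $k$.

At termination, $F_k=\hat F$ at the vertices of every piece of $\hat F$ in $Q$. Concavity gives $F_k\ge\hat F$ on each piece, so $F_k=\hat F$ on $Q$.

The best translation for a fixed matching is the mean of its differences $y_j-x_i$, which lies in $Q$. A global minimizer of $\mathrm{PW}_k$ therefore lies in $Q$, and some listed matching is optimal there. Step 4 thus returns a global optimum. $\square$
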